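# The Price of Decision-Dependent Noise for Zeroth-Order SGD in High-Dimensional Non-Smooth Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wan, Ye and Lui find a $(\delta,\epsilon)$-Goldstein stationary point under decision-dependent distributions with $\mathcal O(d^2\delta^{-3}\epsilon^{-3})$ noisy function values, using an online-to-non-convex conversion. For plain zeroth-order SGD they prove $\mathcal O(d^{5/2}\delta^{-3}\epsilon^{-4})$. We determine how far the second bound can be improved in high dimension.

Let the objective be $L$-Lipschitz with initial gap $\gamma$. Let the noise have variance in $[(1-\rho)\sigma^2,\sigma^2]$ and fourth moment at most $3\sigma^4$. Suppose that $L\delta\le\min\{\sigma,\gamma\}$, that $\epsilon/L$ is below an absolute constant, and that $d$ exceeds $(L/\epsilon)^2$ by a polylogarithmic factor. Then SGD with the best constant stepsize, batch size and smoothing radius, returning a random iterate, has complexity
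$$\Theta\Big(\frac{d^2\sigma^2\gamma}{\delta^3\epsilon^3}\Big(1+\frac{\rho^2L}{\epsilon}\Big)\Big).$$
In this regime, SGD matches the guarantee of the conversion when the variance does not depend on the decision, and loses a factor $L/\epsilon$ when the variance varies freely. The lower bound is specific to SGD. It rests on an example in which the noise drives the iterates steadily uphill.

## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x)\triangleq\mathbb E_{\xi\sim\Xi(x)}[F(x;\xi)],\tag{1}$$
where $f$ is Lipschitz but need not be smooth or convex. A call to the stochastic zeroth-order oracle (SZO) at $x$ returns $F(x;\xi)$ for a fresh sample $\xi\sim\Xi(x)$. Since the law of the sample moves with the decision, so can the variance of the answer. We measure this effect by a parameter $\rho\in[0,1]$.

**Assumption 1.1.** For every $x\in\mathbb R^d$,
$$\mathbb E|F(x;\xi)-f(x)|^2=\sigma^2\chi(x)\ \text{ with }\ \chi(x)\in[1-\rho,1],\qquad \mathbb E|F(x;\xi)-f(x)|^4\le3\sigma^4.$$

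The case $\rho=0$ is constant variance. The case $\rho=1$ is the oracle of Liu et al. [12] with an added fourth-moment bound.

The simplest method for (1) is SGD with a two-point gradient estimator (ZO-SGD), which Hikima and Takeda [6] analyze for smooth objectives. For non-smooth objectives, the usual target is a $(\delta,\epsilon)$-Goldstein stationary point [19]. With a fixed distribution and Lipschitz sample functions, Lin et al. [11] prove that ZO-SGD needs $\mathcal O(d^{3/2}\delta^{-1}\epsilon^{-4})$ calls. Kornowski and Shamir [8] reach $\mathcal O(d\delta^{-1}\epsilon^{-3})$ by switching to the online-to-non-convex conversion (O2NC) of Cutkosky et al. [4], a form of clipped momentum. For problem (1), Liu et al. [12] prove $\mathcal O(d^2\delta^{-3}\epsilon^{-3})$ for their method ZO-O2NC and $\mathcal O(d^{5/2}\delta^{-3}\epsilon^{-4})$ for ZO-SGD.

These comparisons are between upper bounds. The recent lower bounds for Goldstein stationarity [7, 17, 18] concern gradient oracles or Lipschitz sample functions. They match the rates of O2NC and do not distinguish it from SGD. This leaves two questions.

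*Is ZO-SGD really slower than ZO-O2NC, or has it only been analyzed less sharply?*

*If it is slower, is the cause non-smoothness alone, or the dependence of the noise on the decision?*

We answer both in high dimension. Table 1 compares the bounds, and the contributions are as follows.

- In Section 3, we improve the guarantee of ZO-SGD under Assumption 1.1. The factor $d^{5/2}$ drops to $d^2$. If $\rho^2+d^{-1/2}\log 2d=\mathcal O(\epsilon/L)$, the factor $\epsilon^{-4}$ also drops to $\epsilon^{-3}$, with no momentum, clipping or iterate averaging.
- In Section 4.1, we construct an objective, bounded below, on which a periodic variance makes ZO-SGD climb at a linear rate for a range of tunings.
- In Section 4.2, we prove a matching lower bound for every constant tuning, once $d$ exceeds $(L/\epsilon)^2$ by a polylogarithmic factor.

**Table 1.** SZO complexity of finding a $(\delta,\epsilon)$-Goldstein stationary point in the regime (2) below, with $L,\sigma,\gamma$ suppressed.

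| Method | Noise | Upper bound | Lower bound |
|---|---|---|---|
| ZO-O2NC [12] | bounded variance | $d^2\delta^{-3}\epsilon^{-3}$ | – |
| ZO-SGD [12] | bounded variance | $d^{5/2}\delta^{-3}\epsilon^{-4}$ | – |
| ZO-SGD, this paper | Assumption 1.1, $\rho=1$ | $d^2\delta^{-3}\epsilon^{-4}$ | matching† |
| ZO-SGD, this paper | Assumption 1.1, $\rho=0$ | $d^2\delta^{-3}\epsilon^{-3}$ † | matching† |
| ZO-SGD, this paper | Assumption 1.1, any $\rho$ | $d^2\delta^{-3}(\epsilon^{-3}+\rho^2\epsilon^{-4})$ † | matching† |

† Under the accuracy and dimension conditions (5).

Several ideas come from elsewhere. The upper bound uses the forward–backward martingale decomposition of Lyons and Zheng [13] and Föllmer's entropy approach to time reversal [5]. Balasubramanian et al. [1] use entropy dissipation to prove that Langevin Monte Carlo becomes stationary in Fisher information. We deduce stationarity of the iterates themselves.

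The example is modeled on Brownian motors driven by a position-dependent temperature [3, 9] and on heat engines with a trap of varying stiffness [16]. Noise-induced drift in SGD is studied in [2, 10].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed ball, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The symbols $\lesssim$, $\mathcal O$ and $C$ hide only absolute constants.

**Assumption 2.1.** The objective is $L$-Lipschitz, and $f(0)-f^*\le\gamma$, where $f^*=\inf f$.

**Definition 2.1.** Let $\partial f$ be the Clarke subdifferential, and set
$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in\mathbb B(x,\delta)}\partial f(y),\qquad G_\delta f(x)=\operatorname{dist}(0,\partial_\delta f(x)).$$
A method finds a $(\delta,\epsilon)$-Goldstein stationary point if its output satisfies $\mathbb E\,G_\delta f(x_{\rm out})\le\epsilon$.

Throughout, we assume
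$$\epsilon\le L,\qquad L\delta\le\min\{\sigma,\gamma\},\tag{2}$$
and we define
$$N_0=\frac{d^2\sigma^2\gamma}{\delta^3\epsilon^3},\qquad N_\rho=N_0\Big(1+\frac{\rho^2L}{\epsilon}\Big).$$
In this regime, the bounds of [12] are $\mathcal O(N_0)$ for ZO-O2NC and $\mathcal O(\sqrt d\,N_0L/\epsilon)$ for ZO-SGD.

### 2.1 Randomized Smoothing

For $\mu>0$, let $f_\mu(x)=\mathbb E f(x+\mu w)$, with $w$ uniform in the unit ball. The letter $u$ always denotes a uniform point on the unit sphere.

**Proposition 2.1.** Under Assumption 2.1:

(a) $|f_\mu-f|\le L\mu$ and $\nabla f_\mu(x)=\mathbb E\nabla f(x+\mu w)\in\partial_\mu f(x)$. Hence $G_{\mu+r}f\le G_rf_\mu$ for all $r>0$.

(b) The vector $\frac d{2\mu}(f(x+\mu u)-f(x-\mu u))u$ has mean $\nabla f_\mu(x)$ and second moment $\mathcal O(dL^2)$.

(c) With $\beta=\sqrt dL/\mu$, the gradient $\nabla f_\mu$ is $\beta$-Lipschitz, and $\|\nabla^2f_\mu\|_F\le\beta$ almost everywhere.

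### 2.2 Zeroth-Order SGD on the Smoothed Surrogate

Algorithm 1 is the method of [12, Appendix E], with a free smoothing radius.

> **Algorithm 1: ZO-SGD**
>
> **Input:** radius $\mu>0$, stepsize $\eta>0$, batch size $B$, number of iterations $T$. Set $x_0=0$.
>
> For $t=0,\dots,T-1$, draw independent directions $u_1,\dots,u_B$ and fresh samples $\xi_j^\pm\sim\Xi(x_t\pm\mu u_j)$, and set
> $$g_t=\frac1B\sum_{j=1}^B\frac d{2\mu}\big(F(x_t+\mu u_j;\xi_j^+)-F(x_t-\mu u_j;\xi_j^-)\big)u_j,\qquad x_{t+1}=x_t-\eta g_t.$$
> **Output:** $x_{\rm out}$, uniform over $x_0,\dots,x_{T-1}$.

It makes $2BT$ oracle calls. Two quantities govern its behavior:
$$V=\frac{d^2\sigma^2}{2\mu^2B},\qquad \nu=\eta V.$$
The first bounds the oracle noise's contribution to the variance of $g_t$. We call the second the *temperature*.

## 3 Sharper Upper Bounds for ZO-SGD

In this section we take $\mu=\delta/2$, $B=d$ and $\nu\le L\delta$. By (2),
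$$\eta\beta=\frac{\nu L\delta}{\sqrt d\,\sigma^2}\le\frac{\nu}{\sqrt d\,L\delta}\le1.\tag{3}$$

### 3.1 The Noise of the Gradient Estimator

The law of the oracle noise may depend on the sampled direction. Even so, the batch noise is close to an isotropic Gaussian when $d$ is large.

**Lemma 3.1.** Suppose Assumptions 1.1 and 2.1 hold, and let $\alpha_t=\mathbb E_u\chi(x_t+\mu u)$. The iterates can be realized as
$$x_{t+1}=x_t-\eta\nabla f_\mu(x_t)+\sqrt{\alpha_t\eta\nu/d}\;z_t+e_t,$$
where, conditionally on the past, $z_t\sim\mathcal N(0,I)$, $\mathbb Ee_t=0$, and
$$\mathbb E\|e_t\|^2\lesssim\frac{\eta\nu}d\big(\log 2d+\min\{\alpha_t^{-1},\sqrt d\}\big).$$

Combined with the Frobenius bound in Proposition 2.1(c), this saves a factor $\sqrt d$ in the usual descent argument.

**Lemma 3.2.** Under the same assumptions,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f_\mu(x_t)\|^2\lesssim\frac\gamma{\eta T}+\frac{\nu L}\delta.$$

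### 3.2 Convergence Analysis by Time Reversal

Lemma 3.2 requires $\nu\lesssim\delta\epsilon^2/L$ to reach accuracy $\epsilon$. At constant temperature, the next lemma tolerates $\nu$ of order $\delta\epsilon$. Individual gradients may then be large, but they cancel along stretches of the path that stay in a small ball.

**Lemma 3.3.** Let $U$ be $L$-Lipschitz with a Lipschitz gradient, and let $U(0)-\inf U\le\Gamma$. Suppose
$$dY_s=(-\nabla U(Y_s)+b_s)\,ds+\sqrt{\nu/d}\,dW_s,\qquad Y_0=0,$$
where $W$ is a standard Brownian motion in $\mathbb R^d$ for some filtration and $b$ is progressively measurable. Then, for all $r,S>0$,
$$\frac1S\int_0^S\mathbb E\,G_rU(Y_s)\,ds\lesssim\mathcal D,\qquad \mathcal D^2\triangleq\frac{\nu^2}{r^2}+\frac{\Gamma+Lr}S+\frac1S\int_0^{2S}\mathbb E\|b_s\|^2ds.$$

The bound depends on neither the dimension nor the smoothness constant of $U$. To apply it, we change the clock so that the temperature becomes constant. This perturbs the drift by only $\mathcal O(\rho)\|\nabla f_\mu\|$.

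**Theorem 3.1.** Suppose Assumptions 1.1 and 2.1 and condition (2) hold. For every $d\ge1$, Algorithm 1 with $\mu=\delta/2$, $B=d$ and $\nu\le L\delta$ satisfies
$$\big(\mathbb E\,G_\delta f(x_{\rm out})\big)^2\lesssim\frac\gamma{\eta T}+\frac{\nu^2}{\delta^2}+\Big(\rho^2+\frac{\log 2d}{\sqrt d}\Big)\frac{\nu L}\delta.\tag{4}$$
With suitable $\eta$ and $T$, it finds a $(\delta,\epsilon)$-Goldstein stationary point with
$$N_{\rm SZO}=\mathcal O\Big(N_0\Big[1+\Big(\rho^2+\frac{\log 2d}{\sqrt d}\Big)\frac L\epsilon\Big]\Big).$$

## 4 A Matching Lower Bound for ZO-SGD

We now allow any $\mu,\eta,B,T$. Fix a large absolute constant $C_1$, and then a small $c_0$ and a large $C_0$. In addition to (2), assume
$$\epsilon\le c_0L,\qquad d\ge C_0(L/\epsilon)^2\Lambda^6,\qquad\text{where }\Lambda=\log N_\rho.\tag{5}$$
Put $a=64\epsilon$ and $\eta_0=\delta\epsilon/(L^2\Lambda^3)$. All hard instances have the form
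$$F(x;\xi)=f(x)+\xi,\qquad \Xi(x)=\operatorname{Unif}\{\pm\sigma\sqrt{\chi(x)}\}.\tag{6}$$
They satisfy Assumption 1.1 whenever $\chi$ takes values in $[1-\rho,1]$.

### 4.1 An Instance on Which ZO-SGD Climbs

Let $\rho>0$, $\kappa=\rho/8$ and $h=\kappa^2\nu/((4+14\kappa)a)$. Write $\bar\mu=\mu/h$ and $\bar\delta=\delta/h$. For $(\phi,\omega,y)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, define
$$\bar f=\Big(\frac1\kappa+2\cos\phi\Big)\operatorname{clip}\Big(\kappa\|y\|^2-\kappa\bar\mu^2-\frac1\kappa\Big)-\frac{\sin2\phi}2+\frac{(\phi+\omega+1+2\bar\mu+2\bar\delta)_+}4,\tag{7}$$
$$\bar\chi=\frac{P(\phi)}{4+14\kappa},\qquad P(\phi)=4(1+2\kappa\cos\phi)(1+\kappa\sin\phi)+\tfrac34\kappa\cos\phi.$$
Here clip is the projection onto $[-2,2]$. Fix $\bar x_0=(0,0,y_0)$ with $\|y_0\|=1/\kappa$. The instance is
$$f(x)=ah\,\bar f(\bar x_0+x/h),\qquad\chi(x)=\bar\chi(\bar x_0+x/h).$$

Informally, this is a heat engine. The vector $y$ sits in a trap whose stiffness depends on $\phi$. The noise inflates $y$ while the trap loosens, and lets $y$ shrink while the trap tightens. Each cycle pushes $\phi$ forward faster than $\omega$ slides back. The iterates therefore climb the ramp in the last term of (7), where $\partial_\omega\bar f=1/4$ rules out stationarity.

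**Proposition 4.1.** Suppose (2) and (5) hold, and
$$\mu\le100\delta,\qquad \eta\le\eta_0,\qquad \frac{C_1\delta\epsilon^2}{\rho^2L}\le\nu\le C_1\delta\epsilon,\qquad 2BT\le c_0N_\rho.$$
Then the instance satisfies Assumptions 1.1 and 2.1. With probability at least $1/2$,
$$f(x_t)-f^*\ge256\,\epsilon^2\eta t\quad\text{for all }t\le T,$$
and $G_\delta f\ge16\epsilon$ on the whole convex hull of $x_0,\dots,x_T$.

In particular, averaging the iterates does not help on this instance.

### 4.2 The Lower Bound for Every Constant Tuning

Proposition 4.1 excludes the intermediate temperatures. Four simpler examples exclude the remaining tunings.

**Theorem 4.1.** Suppose (2) and (5) hold. For every $\mu,\eta>0$ and $B,T\in\mathbb N$ with $2BT\le c_0N_\rho$, some instance satisfying Assumptions 1.1 and 2.1 has $\mathbb E\,G_\delta f(x_{\rm out})>\epsilon$. Consequently, the SZO complexity of optimally tuned Algorithm 1 is $\Theta(N_\rho)$.

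**Comparison with Liu et al. [12].** Under (2) and (5), our results refine their comparison of the two methods in two ways.

- Their bound for ZO-SGD can be improved by a factor $\sqrt d$ when the fourth moment is bounded. It cannot be improved by more, with or without that condition. ZO-O2NC is thus provably faster in the worst case, by a factor of order at least $L/\epsilon$.
- If Assumption 1.1 holds with $\rho\lesssim\sqrt{\epsilon/L}$, then ZO-SGD attains their bound for ZO-O2NC.

**Remark 4.1.** A separation remains in smaller dimensions. Suppose (2) holds, $\epsilon\le c_0L$ and $d\ge C_0c_0^{-2}\Lambda^6$. Apply Theorem 4.1 with $L$ replaced by $\min\{L,\epsilon\sqrt{d/C_0}\,\Lambda^{-3}\}$. This gives the lower bound $\Omega\big(N_0(1+\rho^2\min\{L/\epsilon,\sqrt d/\Lambda^3\})\big)$.

## 5 Conclusions and Future Works

Under Assumptions 1.1 and 2.1 and conditions (2) and (5), constant-stepsize ZO-SGD has complexity $\Theta(N_0(1+\rho^2L/\epsilon))$. Its disadvantage against the guarantee of ZO-O2NC is determined by how much the noise level varies with the decision.

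We have not determined the exact rate when $d\ll(L/\epsilon)^2$, and the lower bound does not cover stepsize schedules. It would also be interesting to know whether the gap between $\epsilon^{-5}$ and $\epsilon^{-9/2}$ for Hessian-Lipschitz objectives [6, 12] has a similar explanation.

## A The Proof of Section 2

**Proof of Proposition 2.1.** Parts (a) and (b) are known; see [8, 11], or [12, Proposition 2.1 and Lemma 3.1].

For (c), first let $f$ be $C^1$. The divergence theorem gives $\nabla^2f_\mu(x)=\frac d\mu\mathbb E[\nabla f(x+\mu u)u^\top]$. The functions $\sqrt d\,u_i$ are orthonormal in $L^2$. Bessel's inequality, applied to each row, gives
$$\|\mathbb E[\nabla f(x+\mu u)u^\top]\|_F^2\le L^2/d.$$
The general case follows by mollifying $f$. ∎

We also use two known inequalities.

**Martingale moments [15].** For martingale differences $m_i$ and $p\ge2$,
$$\Big\|\sum_i m_i\Big\|_p^2\le(p-1)\sum_i\|m_i\|_p^2.\tag{8}$$
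The vector case follows from the scalar case by taking inner products with an independent standard Gaussian vector.

**Transport on the sphere [14].** Let $d\ge3$. A law on the unit sphere with relative entropy $H$ with respect to the uniform law can be coupled to the uniform law with mean squared distance at most $2H/(d-2)$.

## B The Proof of Section 3

### B.1 The Proof of Lemma 3.1

Condition on the past and write $\alpha=\alpha_t$. For one direction $u$, let $\sqrt2\sigma\zeta$ be the difference of the two oracle errors. Then
$$\mathbb E[\zeta\mid u]=0,\qquad \mathbb E\zeta^2=\alpha,\qquad \mathbb E\zeta^4\le3.$$
The oracle errors contribute $-\sqrt{\eta\nu/d}\,\Sigma$ to the step, where $\Sigma=\sum_{j\le d}\zeta_ju_j$. The rest of the step has mean $-\eta\nabla f_\mu(x_t)$ and variance $\mathcal O(\eta^2L^2)=\mathcal O(\eta\nu/d)$, by Proposition 2.1(b) and (2).

It therefore suffices to couple $\Sigma$ with a standard Gaussian $z$ so that
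$$\mathbb E\|\Sigma-\sqrt\alpha z\|^2\lesssim\log2d+\min\{\alpha^{-1},\sqrt d\},$$
and to put $z_t=-z$. This is trivial for $d\le2$, so let $d\ge3$.

Round $\zeta$ toward zero to a multiple $\hat\zeta$ of $d^{-1/2}$, and let $p_k=\Pr(\hat\zeta=k)$. Given $\hat\zeta=k$, the law of $u$ has density at most $1/p_k$. The transport inequality yields a uniform $u'$, independent of $\hat\zeta$, with
$$\mathbb E\big[\hat\zeta^2\|u-u'\|^2\big]\lesssim\frac1d\sum_kk^2p_k\log\frac1{p_k}\lesssim\frac{\log2d}d.$$
For the last step, use $p\log(1/p)\le p\log(1/q)+q$ with $q=d^{-1/2}e^{-k^2}$, together with $\mathbb E\hat\zeta^4\le3$.

Thus $\zeta u-\hat\zeta u'$ is centered and has second moment $\mathcal O(\log(2d)/d)$. Summing $d$ independent copies gives $\mathbb E\|\Sigma-\Sigma'\|^2\lesssim\log2d$, where $\Sigma'=\sum_j\hat\zeta_ju_j'$ is rotation invariant.

The diagonal and off-diagonal parts of $\|\Sigma'\|^2$ are uncorrelated, with variances at most $3d$ and $2d$. Also $|\mathbb E\|\Sigma'\|^2-\alpha d|\le2\sqrt d$. Hence $\mathbb E(\|\Sigma'\|^2-\alpha d)^2\le9d$. Since $(\sqrt x-\sqrt y)^2\le\min\{|x-y|,(x-y)^2/y\}$,
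$$\mathbb E\big(\|\Sigma'\|-\sqrt{\alpha d}\big)^2\le\min\{3\sqrt d,9/\alpha\}.$$

Give $z$ the direction of $\Sigma'$, chosen uniformly if $\Sigma'=0$, and an independent length distributed as the norm of a standard Gaussian vector. Then $z\sim\mathcal N(0,I)$ and $\mathbb E(\|z\|-\sqrt d)^2\le2$, which completes the bound. Optimal couplings can be chosen measurably in $x_t$, so the construction can be iterated. ∎

### B.2 The Proof of Lemma 3.2

Write $U=f_\mu$, $x'=x_t-\eta\nabla U(x_t)$ and $s^2=\alpha_t\eta\nu/d$. Condition on the past. By (3),
$$U(x')\le U(x_t)-\tfrac\eta2\|\nabla U(x_t)\|^2.$$
Proposition 2.1(c) gives $\operatorname{tr}\nabla^2U\le\sqrt d\beta$, so the heat equation gives $\mathbb EU(x'+sz_t)\le U(x')+s^2\sqrt d\beta/2$. By the Gaussian Poincaré inequality, $\nabla U(x'+sz_t)$ has total variance at most $s^2\beta^2$.

Since $e_t$ is centered, smoothness and Cauchy–Schwarz yield
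$$\mathbb EU(x_{t+1})\le U(x')+\tfrac12s^2\sqrt d\beta+s\beta\|e_t\|_2+\tfrac12\beta\|e_t\|_2^2.$$
Lemma 3.1 gives $\|e_t\|_2^2\lesssim\eta\nu/\sqrt d$. The last three terms are therefore $\mathcal O(\eta\nu L/\delta)$. Sum over $t$ and use $U(0)-\inf U\le2\gamma$. ∎

### B.3 The Proof of Lemma 3.3

**Step 1: Reductions.** We may assume $\mathcal D<\infty$. Add $(1-Ls/r)_+Z$ to $Y_s$, where $Z\sim\mathcal N(0,r^2I/d)$ is independent and known at time zero. This changes $b$ by at most $2L+L\|Z\|/r$, and only for $s\le r/L$. So $\mathcal D$ grows by at most a constant factor. The left side of the claim changes by at most $\min\{L,r/S\}\le\mathcal D$. We may therefore take $Y_0=Z$.

Both $\nabla U$ and $G_rU$ are Lipschitz. Hence both sides of the claim are continuous under mollification of $U$, and under $L^2$ approximation of the total drift $-\nabla U(Y_s)+b_s$. We may thus assume that $U$ has bounded third derivatives and that the total drift is a bounded adapted step process on a dyadic grid of $[0,2S]$.

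Finally, $G_rU\le L$, so we may assume $\mathcal D\le L$. This gives
$$\nu\le Lr,\qquad r\le LS,\qquad \mathbb E\|Y_{2S}\|^2\lesssim L^2S^2.$$

Refine the grid to mesh $\theta=S/K$; we will let $K\to\infty$. Index the grid values by $i=0,\dots,2K$. Put $v_i=\nabla U(Y_i)$ and $\Delta_i=Y_{i+1}-Y_i$, and define
$$P_i=\Delta_i+\theta v_i,\qquad Q_i=-\Delta_i+\theta v_{i+1}.$$
Then $P_i=\theta b_i+m_i$, where $m_i\sim\mathcal N(0,\theta\nu I/d)$ is independent of the past. Decompose
$$Q_i=\theta\hat b_i+\hat m_i,\qquad \theta\hat b_i=\mathbb E[Q_i\mid Y_{i+1},\dots,Y_{2K}].$$
The $\hat m_i$ are martingale differences in reversed time.

**Step 2: The backward drift is small.** We have
$$\|Q_i\|^2-\|P_i\|^2=-2\theta\langle\Delta_i,v_i+v_{i+1}\rangle+\theta^2(\|v_{i+1}\|^2-\|v_i\|^2).$$
By the trapezoid rule, the inner product equals $2(U(Y_{i+1})-U(Y_i))$ up to a fixed multiple of $\|\Delta_i\|^3$. The expected sum of these errors vanishes as $K\to\infty$. Hence
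$$\frac1\theta\sum_i\big(\mathbb E\|Q_i\|^2-\theta\nu\big)\le4(\Gamma+Lr)+\int_0^{2S}\mathbb E\|b_s\|^2ds+o(1).\tag{9}$$

Let $H$ denote differential entropy. All entropies below are finite, because the densities are bounded and the second moments are finite. Each step adds an independent Gaussian, so the forward chain rule gives
$$H(Y_0,\dots,Y_{2K})\ge H(Y_0)+\sum_i\frac d2\log\frac{2\pi e\,\theta\nu}d.$$
Given the later points, $Y_i$ is a translate of $\hat m_i$. The backward chain rule and the maximum-entropy property of Gaussians give
$$H(Y_0,\dots,Y_{2K})\le H(Y_{2K})+\sum_i\frac d2\log\frac{2\pi e\,\mathbb E\|\hat m_i\|^2}d.$$
Combine the two and use $\log x\le x-1$:
$$\frac1\theta\sum_i\big(\theta\nu-\mathbb E\|\hat m_i\|^2\big)\le\frac{2\nu}d\big(H(Y_{2K})-H(Y_0)\big)\le\nu\log\frac{CL^2S^2}{r^2}\lesssim S\mathcal D^2.\tag{10}$$
The last step uses $\nu\le Lr$ and $\log(LS/r)\le\nu S/r^2+Lr/\nu$.

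By orthogonality, $\mathbb E\|Q_i\|^2=\theta^2\mathbb E\|\hat b_i\|^2+\mathbb E\|\hat m_i\|^2$. Adding (9) and (10) shows that, for large $K$,
$$\frac1K\sum_{i<2K}\mathbb E\big(\|b_i\|^2+\|\hat b_i\|^2\big)\lesssim\mathcal D^2.\tag{11}$$

**Step 3: A certificate of stationarity.** Take $K$ so large that $\theta L\le r/2$. Fix $\lambda\in[\mathcal D,L]$ and let $k=\lceil r/(\lambda\theta)\rceil$. Then $k\theta\le2r/\lambda$. Also $k\le K$, since $\mathcal D\ge r/S$.

Fix $i<K$. Suppose that all partial sums of $P_i,\dots,P_{i+k-1}$ and of $Q_i,\dots,Q_{i+k-1}$ have norm at most $r/2$. We use the identities
$$P_j-Q_j=2\Delta_j+\theta(v_j-v_{j+1}),\qquad P_j+Q_j=\theta(v_j+v_{j+1}).$$
The first shows that $Y_i,\dots,Y_{i+k}$ lie in $\mathbb B(Y_i,r)$. The second shows that a convex combination of their gradients has norm at most $r/(2k\theta)\le\lambda$. Therefore $G_rU(Y_i)\le\lambda$.

It remains to bound the probability that some partial sum is too large. For the drift parts, use Markov's inequality, Cauchy–Schwarz and (11). For the martingale parts, note that $\|m_j\|_4+\|\hat m_j\|_4\lesssim\sqrt{\theta\nu}$ for large $K$, and use (8) with Doob's $L^4$ inequality. This applies to $\hat m$ because each forward partial sum is a difference of two backward partial sums. We obtain
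$$\frac1K\sum_{i<K}\Pr\big(G_rU(Y_i)>\lambda\big)\lesssim\frac{(k\theta)^2\mathcal D^2}{r^2}+\frac{(k\theta\nu)^2}{r^4}\lesssim\frac{\mathcal D^2}{\lambda^2}.$$
Integrate over $\lambda\in[\mathcal D,L]$ and let $K\to\infty$. ∎

### B.4 The Proof of Theorem 3.1

Let $U=f_\mu$. If $\rho>1/2$, then (4) follows from Lemma 3.2 and $G_\delta f\le\|\nabla U\|$. So assume $\rho\le1/2$, which gives $\alpha_t\in[1/2,1]$. For the analysis, run the algorithm for $4T$ steps.

Realize the run from a Brownian motion $W$ and independent auxiliary randomness. Set $s_0=0$ and
$$s_{t+1}=s_t+\eta\alpha_t,\qquad z_t=\frac{W_{s_{t+1}}-W_{s_t}}{\sqrt{\eta\alpha_t}}.$$
Then draw $e_t$ from its conditional law in Lemma 3.1 given $x_t$ and $z_t$. By the strong Markov property, the iterates have the correct law.

Define $Y_0=0$ and $E_t=x_t-Y_{s_t}$. On $[s_t,s_{t+1})$, let
$$dY_s=\frac{-\nabla U(x_t)+\beta E_t}{\alpha_t}\,ds+\sqrt{\nu/d}\,dW_s.$$
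Then $E_{t+1}=(1-\eta\beta)E_t+e_t$, and Lemma 3.1 gives $\mathbb E\|E_t\|^2\lesssim\nu\log(2d)/(d\beta)$.

Let $R_t=\sup_{s\in[s_t,s_{t+1}]}\|Y_s-x_t\|$. Doob's inequality and (3) give
$$\beta^2\mathbb ER_t^2\lesssim\beta^2\big(\mathbb E\|E_t\|^2+\eta^2L^2+\eta\nu\big)\lesssim\frac{\log2d}{\sqrt d}\cdot\frac{\nu L}\delta+\frac{\nu^2}{\delta^2}.\tag{12}$$
The process $Y$ has the form required in Lemma 3.3, with
$$\|b_s\|\le2\rho\|\nabla U(x_t)\|+3\beta R_t\qquad\text{on }[s_t,s_{t+1}).$$

Apply that lemma with $r=\delta/2$, $S=\eta T$ and $\Gamma=2\gamma$. Since $s_{4T}\ge2S$, Lemma 3.2 and (12) bound $\mathcal D^2$ by a constant times the right side of (4).

The function $G_rU$ is $\beta$-Lipschitz. Hence, on $[s_t,s_{t+1})$,
$$G_\delta f(x_t)\le G_rU(x_t)\le G_rU(Y_s)+\beta R_t.$$
These intervals have length at least $\eta/2$, and $s_T\le S$. Averaging over $t<T$ proves (4).

Finally, for a small constant $c$, choose
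$$\nu=\frac{c\,\delta\epsilon}{1+(\rho^2+d^{-1/2}\log2d)L/\epsilon},\qquad T=\Big\lceil\frac{\gamma}{c\,\eta\epsilon^2}\Big\rceil.$$
Then (4) gives accuracy $\epsilon$. The number of calls is $2dT=4d^2\sigma^2\eta T/(\delta^2\nu)$, which is the stated bound. ∎

## C The Proof of Section 4

By (2), $N_\rho\ge d^2(L/\epsilon)^3$. We may therefore assume $\Lambda\ge C_1$. We repeatedly use
$$\Pr(|X|>e\|X\|_\Lambda)\le e^{-\Lambda},\qquad 2Te^{-\Lambda}\le c_0.\tag{13}$$

**Lemma C.1.** Let $f$ be $L$-Lipschitz, let the oracle be (6), and let $\mu\le100\delta$. Put $n_t=-\eta(g_t-\nabla f_\mu(x_t))$. Conditionally on the past, $n_t$ is centered. For $p\ge2$ and every unit vector $v$,
$$\|\langle n_t,v\rangle\|_p\lesssim\sqrt{p\eta\nu/d},\qquad\|n_t\|_p\lesssim\sqrt{p\eta\nu},$$
$$\mathbb E\|n_t\|^2=\eta\nu\big(\mathbb E_u\chi(x_t+\mu u)+\mathcal O(1/d)\big).$$

**Proof.** The estimator $g_t$ averages $B$ independent terms $Mu$, where $|M|\le d(L+\sigma/\mu)\lesssim\sqrt{BV}$. Thus $\langle Mu,v\rangle$ is sub-Gaussian at scale $\mathcal O(\sqrt{BV/d})$, which gives the first bound. The second follows from (8).

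The oracle errors contribute exactly $V\,\mathbb E_u\chi(x_t+\mu u)$ to the variance of $g_t$. They are uncorrelated with the remaining part, whose variance is $\mathcal O(dL^2/B)=\mathcal O(V/d)$. ∎

### C.1 The Proof of Proposition 4.1

**Step 1: Admissibility.** The assumed range of $\nu$ gives
$$\kappa^2\ge\frac{\epsilon}{64L},\qquad h\gtrsim\frac{C_1\delta\epsilon}L,\qquad\bar\mu\lesssim\frac L{C_1\epsilon}.$$
Since $\kappa\le1/8$, we have $|P-4|\le14\kappa$. Hence $\bar\chi\in[1-7\kappa,1]\subseteq[1-\rho,1]$.

Where the clip is inactive, $\|y\|\lesssim\bar\mu+1/\kappa$. The Lipschitz constant of $f$ is therefore
$$\mathcal O\big(a(\bar\mu+1/\kappa)\big)=\mathcal O\big(L/C_1+\sqrt{\epsilon L}\big),$$
which is at most $L$. The initial gap is $\mathcal O(ah/\kappa+a\delta)=\mathcal O(C_1\delta\epsilon)$, which is at most $L\delta\le\gamma$.

**Step 2: Rescaling.** The points $\bar x_0+x_t/h$ are ZO-SGD iterates for $\bar f$. Their radius is $\bar\mu$, their stepsize is $\bar\eta=\eta a/h$, and their temperature is $\bar\nu=(4+14\kappa)/\kappa^2$. Lemma C.1 is invariant under this scaling.

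In the rest of the proof, $o(1)$ denotes a quantity that can be made uniformly as small as we wish by choosing $C_1$ and $C_0$ large. Step 1, condition (5) and $\eta\le\eta_0$ give
$$\frac{\Lambda^3\bar\eta}{\kappa^2}=o(1),\qquad\frac{\Lambda^2(\bar\mu^2+\kappa^{-2})}d=o(1),\qquad\frac{e^{-\Lambda}}\kappa=o(1).\tag{14}$$

Define the deviation from the intended cycle by
$$D=\kappa\|y\|^2-\frac1\kappa-\sin\phi.$$
Call a point *good* if $|D|\le1/16$ and $\phi+\omega\ge-1$. The initial point has $D=\phi+\omega=0$. At a good point, $\kappa\|y\|\le2$, and the ramp in (7) is linear on the ball of radius $\bar\mu+\bar\delta$.

**Step 3: The smoothed gradient at a good point.** Let $v=\nabla\bar f_{\bar\mu}$, and let $w$ be uniform in the unit ball. After a displacement by $\bar\mu w$, the argument of the clip is
$$\sin\phi+D+2\kappa\bar\mu\langle y,w_y\rangle-\kappa\bar\mu^2(1-\|w_y\|^2).$$
The variable $1-\|w_y\|^2$ has the law of a sum of four squared coordinates of a uniform unit vector in $\mathbb R^{d+2}$. So the last two terms have $L^\Lambda$ norm $\mathcal O(\bar\mu\sqrt{\Lambda/d}+\bar\mu^2\Lambda/d)=o(1)$. In particular, the event $A$ that the clip is inactive has probability at least $1-e^{-\Lambda}$.

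Differentiate (7), average over $w$, and use $2\sin^2\phi+\cos2\phi=1$. This gives
$$v_\phi=-\tfrac34-2D\sin\phi+o(1),\qquad v_\omega=\tfrac14,\tag{15}$$
$$v_y=2\,\mathbb E\big[\mathbf 1_A\,(1+2\kappa\cos(\phi+\bar\mu w_\phi))\,(y+\bar\mu w_y)\big].$$
For any bounded scalar function $q$, Cauchy–Schwarz gives $\|\mathbb E[q(w)w]\|\le\sup|q|/\sqrt d$. It follows that $\|v\|\lesssim1/\kappa$ and
$$2\kappa\langle y,v_y\rangle=4(1+2\kappa\cos\phi)\Big(\frac1\kappa+\sin\phi+D\Big)+o(1).\tag{16}$$
The error in (16) is $\mathcal O(\bar\mu/\sqrt d+e^{-\Lambda}/\kappa)$.

**Step 4: One iteration from a good point.** The step is $\Delta=-\bar\eta v+n$. It changes $D$ by
$$2\kappa\langle y,\Delta_y\rangle-\Delta_\phi\cos\phi+\kappa\|\Delta\|^2+\mathcal O(\Delta_\phi^2+\Delta_\omega^2).\tag{17}$$
The function $P/\kappa$ is $\mathcal O(1)$-Lipschitz. Lemma C.1 and (14) therefore give
$$\kappa\,\mathbb E\|\Delta\|^2=\bar\eta\big(P(\phi)/\kappa+o(1)\big),\qquad\mathbb E(\Delta_\phi^2+\Delta_\omega^2)=o(1)\bar\eta.$$

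Insert these estimates, (15) and (16) into (17). By the definition of $P$, the leading terms that do not involve $D$ cancel. We obtain
$$D_{t+1}=(1-\bar\eta k_t)D_t+o(1)\bar\eta+m_t,\qquad k_t=4+8\kappa\cos\phi_t+\sin2\phi_t\in[2,6],\tag{18}$$
where $m_t$ is conditionally centered. Lemma C.1, (17) and (14) also give
$$\|m_t\|_\Lambda\lesssim\sqrt{\frac{\Lambda\bar\eta}{\kappa^2d}}+\frac{\Lambda\bar\eta}\kappa=o(1)\sqrt{\bar\eta/\Lambda}.$$
By (15), the increment of $\phi+\omega$ is at least $\bar\eta/3+m_t'$, where $m_t'=n_\phi+n_\omega$ obeys the same moment bound.

**Step 5: All iterates are good.** Let $\tau$ be the first time the iterate is not good, and set $m_t=m_t'=0$ for $t\ge\tau$. By (8), (13) and a union bound, with probability at least $1-c_0$ we have, for every $t\le T$,
$$\Big|\sum_{i<t}(1-4\bar\eta)^{t-1-i}m_i\Big|=o(1),\qquad\Big|\sum_{i<t}m_i'\Big|\le o(1)\sqrt{\bar\eta t}.$$

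Work on this event and let $t\le\min\{\tau,T\}$. Unroll (18) with the factor $1-4\bar\eta$, and use $|(4-k_i)D_i|\le1/8$ for $i<t$. This gives
$$|D_t|\le\tfrac1{32}+o(1),\qquad\phi_t+\omega_t\ge\frac{\bar\eta t}3-o(1)\sqrt{\bar\eta t}\ge\frac{\bar\eta t}4-1.$$
So the iterate at time $t$ is good, and hence $\tau>T$.

The convex hull of the rescaled iterates lies in $\{\phi+\omega\ge-1\}$. Within distance $\delta$ of any corresponding original point, every Clarke subgradient of $f$ has $\omega$-component $a/4=16\epsilon$. Finally, $\bar f-\inf\bar f$ is at least the ramp term, which is at least $\bar\eta t/16$ at time $t$. Scaling back gives $f(x_t)-f^*\ge a^2\eta t/16=256\epsilon^2\eta t$. ∎

### C.2 The Proof of Theorem 4.1

Put $\nu_1=C_1\delta\epsilon$ and $\nu_*=\nu_1/\max\{1,\rho^2L/\epsilon\}$. The four examples below use $\chi\equiv1$. Each is $L$-Lipschitz with gap at most $\gamma$, because $a\le64c_0L$ and $L\delta\le\gamma$. In Cases 2–4 we assume $\mu\le100\delta$. We write $\phi,\omega$ for the first two coordinates.

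**Case 1: $\mu>100\delta$.** Fix $x^*$ with $\|x^*\|=3\delta$, and let
$$f_\pm(x)=a\min\{\|x\|,\ 2\|x\mp x^*\|-18\delta\}.$$
The two functions agree outside $\mathbb B(0,24\delta)$. The first branch is active only where $\|x\|\ge12\delta$.

Suppose $\|x\mp x^*\|\ge2\delta$. On $\mathbb B(x,\delta)$, the gradient of every active branch has norm at least $a$. Its angle with $x\mp x^*$ is at most $\arcsin\frac12+\arcsin\frac14<\pi/3$. Hence $G_\delta f_\pm(x)\ge a/2$.

A query $x_t\pm\mu u$ can enter $\mathbb B(0,24\delta)$ only if $x_t\ne0$ and $|\langle u,x_t\rangle|\ge\|x_t\|/2$. This has probability at most $2e^{-d/8}$. By (5), the two runs, driven by the same randomness, coincide with probability at least $1/2$. Their common output is at distance at least $3\delta$ from one of $\pm x^*$. For one of the two signs, therefore, $\mathbb E\,G_\delta f_\pm(x_{\rm out})\ge a/8>\epsilon$.

**Case 2: $\nu\le\nu_*$.** Let $f=(a\phi+\gamma)_+$. The budget gives
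$$\eta T=\frac{2BT\mu^2\nu}{d^2\sigma^2}\lesssim\frac{c_0C_1\gamma}{\epsilon^2}.$$
For small $c_0$, the accumulated drift of $\phi_t$ is at most $a\eta T\le\gamma/(4a)$ in absolute value. By Lemma C.1, the martingale part of $\phi_t$ has variance $\mathcal O(\eta T\nu/d)$, which is at most $(\gamma/(8a))^2$.

For each $t$, we thus have $\phi_t\ge-\gamma/(2a)$ with probability at least $3/4$. Since $\gamma/(2a)>\delta$, this implies $G_\delta f(x_t)=a$.

**Case 3: $\eta\ge\eta_0$ and $V\le L^2\Lambda^4$.** We make each step jump over a rising stretch of the objective. Put $\Pi=\eta L/8$. Let $I_k$ be the interval with center $k\Pi$ and half-width $\ell_k$, where $\ell_0=\min\{\Pi/4,\delta\}$ and $\ell_k=\Pi/4$ for $k\ge1$. Define
$$f=\Psi(\phi)+a(\phi+\omega+200\delta)_+,\qquad
\Psi'(\phi)=\begin{cases}(\phi-(k+1)\Pi)/\eta-a&\text{on }I_k,\\ L/2&\text{between the intervals},\\0&\text{to the left of }I_0.\end{cases}$$
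On each interval, $\Psi'\in[-L/4,0]$. The rise before $I_k$ exceeds the fall across it for $k\ge1$. The gap is therefore at most $L\delta/4+200a\delta\le\gamma$.

Suppose that $|\phi_t-t\Pi|\le\ell_t/2$ and $\phi_t+\omega_t\ge0$, as is the case at $t=0$. Since $\ell_t\ge\delta\epsilon/(32L\Lambda^3)$, Chebyshev's inequality gives $\Pr(|\mu w_\phi|>\ell_t/2)\lesssim1/C_0$. On the complementary event, which is symmetric, $\Psi'(\phi_t+\mu w_\phi)$ is affine in $w_\phi$. Hence
$$|\phi_t-\eta\,\partial_\phi f_\mu(x_t)-(t+1)\Pi|\le\Pi/16.$$

By Lemma C.1 and (13), the first two coordinates of $n_t$ are $\mathcal O(\eta\sqrt{\Lambda V/d})$, and hence at most $\Pi/16$ in absolute value, except with probability $2e^{-\Lambda}$. On that event, $|\phi_{t+1}-(t+1)\Pi|\le\ell_{t+1}/2$. Moreover, $\phi$ increases by at least $3\Pi/4$, while $\omega$ decreases by at most $\eta a+\Pi/16<3\Pi/4$.

By induction, both properties hold for all $t\le T$ with probability at least $1-c_0$. They imply $G_\delta f(x_t)\ge a$.

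**Case 4: $\nu\ge\nu_1$ and $V\ge L^2$.** Let $f(x)=a\|x-x^*\|$ with $\|x^*\|=4\delta$. Then $G_\delta f(x)\ge a/2$ whenever $\|x-x^*\|\ge2\delta$.

Let $m=\lceil64\delta^2/(\eta\nu)\rceil$. Fix $t\ge1$, and put $k=\min\{t,m\}$ and $s^2=k\eta\nu$. Write
$$x_t=x_{t-k}+Z+R,$$
where $Z$ collects the contributions of the oracle errors during these $k$ steps.

The vector $Z$ is symmetric and independent of $x_{t-k}$. Expanding the sum gives $\mathbb E\|Z\|^2=s^2$ and $\mathbb E\|Z\|^4\le2s^4$. Since $s\le8\delta+\nu/\sqrt V$, Proposition 2.1(b) gives
$$\|R\|_2\le k\eta a+\frac{Cs}{\sqrt d}\le s\Big(\frac{512}{C_1}+\frac aL+\frac C{\sqrt d}\Big)\le\frac s{16}.$$
Thus $\Pr(\|R\|>s/4)\le1/16$. There are two possibilities.

- If $t\ge m$, then $s\ge8\delta$. By symmetry and the Paley–Zygmund inequality, with probability at least $1/8$ we have both $\|Z\|\ge s/2$ and $\langle Z,x_{t-k}-x^*\rangle\ge0$.
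- If $t<m$, then $s<8\delta$. With probability at least $1/2$ we have $\|Z-x^*\|\ge4\delta$.

In either case, $\|x_t-x^*\|\ge2\delta$ with probability at least $1/16$. This also holds at $t=0$. Hence $\mathbb E\,G_\delta f(x_{\rm out})\ge a/32>\epsilon$.

**Covering all tunings.** By Cases 1 and 2, we may assume $\mu\le100\delta$ and $\nu>\nu_*$.

If $\nu\ge\nu_1$, then either Case 4 applies or $V<L^2$. In the latter event $\eta=\nu/V\ge\eta_0$, so Case 3 applies.

If $\nu_*<\nu<\nu_1$, then $\nu_*=C_1\delta\epsilon^2/(\rho^2L)$. When $\eta\ge\eta_0$, we have $V\le C_1L^2\Lambda^3\le L^2\Lambda^4$, so Case 3 applies. When $\eta<\eta_0$, Proposition 4.1 applies.

Every tuning therefore has an instance with $\mathbb E\,G_\delta f(x_{\rm out})>\epsilon$. Finally, (5) implies $d^{-1/2}\log2d\le\epsilon/L$, so Theorem 3.1 gives the matching upper bound $\mathcal O(N_\rho)$. ∎
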